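\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bU}{\mathbb U}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{An exact convex variational principle for the optimal control of two-dimensional Navier--Stokes flow from almost every initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

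\begin{document}
\maketitle

\begin{abstract}
\noindent A family of convex variational principles is constructed for Quadratic-Quadratic Regulators with a dissipative linear part, an energy-conserving nonlinearity and a positive-definite control cost. The unknowns are one dual field and finitely many scalar functions of time. For the two-dimensional Navier--Stokes equations, and for each initial state in an open dense set of full Gaussian measure, one member of the family has no duality gap, attains its minimum, and yields the \emph{globally} optimal control. No smallness is assumed, and the number of scalar functions does not grow under Galerkin refinement. That number depends on the data and is not estimated. The same holds in three dimensions when the optimum over Leray--Hopf solutions is unique, strong and nondegenerate. The exceptional two-dimensional initial states are covered once the dual fields may depend on finitely many additional parameters.
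\end{abstract}

\section{Introduction}

Acharya and Ginster \cite{AG} associate with the Pontryagin conditions of an optimal control problem a convex functional whose unknowns are functions of time only. They propose it as a route to nonlinear control that avoids the Hamilton--Jacobi--Bellman (HJB) equation and its curse of dimensionality. Their main example is the Quadratic-Quadratic Regulator (QQR), which includes discretized Navier--Stokes flow. They prove that the dual problem has a minimizer for small data under invertibility assumptions; the passage back to the control problem is formal. Moreover, the Pontryagin conditions cannot tell the optimal control from other extremals. The HJB equation can, but it has one independent variable for each state variable.

This paper asks whether one can have both advantages: a single convex problem, in about as many functions of time as there are state variables, that returns the global optimum exactly. We consider QQRs with a dissipative linear part, an energy-conserving nonlinearity and a positive-definite control cost. The running cost serves as the auxiliary potential of \cite{AG}. We dualize the state equation together with the balance laws of the polynomials of degree at most $d$ in the energy and the first $k$ modes. With $n$ modes in all, this gives a convex functional of $n+\binom{k+1+d}{d}$ functions of time. Its definition uses no information about the solution. We prove the following.
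\begin{itemize}
\item For Navier--Stokes flow in two or three dimensions, the duality gap with respect to Leray--Hopf solutions tends to zero as $k,d\to\infty$ (Theorem~\ref{thm:limit}).
\item If the optimal process is unique, is a strong solution, and has a coercive second variation, the gap \emph{equals} zero at a finite order $(k,d)$ and a dual minimizer exists. Every minimizer gives the optimal control in feedback form. The same order serves for the PDE, for all sufficiently fine Galerkin approximations, and for nearby initial states (Theorem~\ref{thm:exact}).
\item In two dimensions this hypothesis is also necessary for an exact dual minimizer to exist. It holds on an open dense set of initial states that has full measure for every nondegenerate Gaussian measure (Theorem~\ref{thm:generic}).
\item In two dimensions, every initial state of finite enstrophy is handled exactly if the dual fields may also depend on a finite-dimensional parameter (Theorem~\ref{thm:all}).
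\end{itemize}
The positive viscosity, the horizon, the size of the data and the bounded control operator are arbitrary. The order $(k,d)$ depends on these data. It is obtained by compactness, and we give no bound for it.

The duality scheme of \cite{AG} is related to Brenier's treatment of the Euler equations \cite{Br}. For initial value problems it is known to be exact on long time intervals with base states built from the solution \cite{ASZ,VA}. In control theory, lower bounds from subsolutions of the HJB equation go back to Krotov \cite{Kr} and are sharp in the limit \cite{Vi}. Hierarchies based on them converge asymptotically for ODEs \cite{LHPT,Wei}, and the absence of a gap at the level of measures is studied for parabolic equations in \cite{Leb}. Generic finite convergence is known in static polynomial optimization \cite{Nie}. For nonconvex control of PDEs there are tests of global optimality that require a small adjoint state \cite{ADH}, and relaxations that give lower bounds \cite{PM}. We know of no earlier exact convex formulation of large-data Navier--Stokes control with finitely many independent variables.

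Several ingredients have precedents. Polynomials in finitely many modes and the energy were introduced as Lyapunov functionals by Goulart and Chernyshenko \cite{GC}, and cylindrical functionals were used to bound time averages in \cite{RT}. The energy appears as a separate variable in \cite{EL}. Joining a smooth local subsolution to a global one is familiar from weak KAM theory \cite{Be}. The link between second-order bounds on the value function and nondegeneracy appears in \cite{CF} for ODEs, and backward uniqueness is used for a genericity result in mean field control in \cite{CS}. The new point is that viscosity allows all modes beyond a finite number to be accounted for by a linear multiplier and the energy, with no error in the optimal value.

The paper is organized as follows. Sec.~\ref{sec:problem} sets up the control problem, and Sec.~\ref{sec:dual} defines the dual functional. Sec.~\ref{sec:limit} shows that the gap closes in the limit, and Sec.~\ref{sec:exact} proves exactness at finite order. Sec.~\ref{sec:2d} treats two-dimensional flow and ends with an example.

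As to notation, a dot is a time derivative, and $\ip{\cdot}{\cdot}$ is an inner product or a duality pairing. We write $L^2(V)$ for $L^2(0,T;V)$, and similarly for other spaces. The constant $c$ may change from line to line.

\section{The dissipative QQR and its necessary conditions}\label{sec:problem}

Let $H$ and $\bU$ be separable real Hilbert spaces, with norms $|\cdot|$. Let $L$ be a self-adjoint operator on $H$ with compact inverse and eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Put $V=D(L^{1/2})$ and $\|x\|=|L^{1/2}x|$. The orthogonal projection onto the first $k$ eigenvectors is $P_k$, with $P_k=I$ if $k\ge\dim H$. The state equation on $[0,T]$ is
\begin{equation}\label{eq:state}
\dot x=f(t,x,u):=A(t)-Lx+Mx+Nu+F(x,x).
\end{equation}
Here $A\in C(H)$, and $M:H\to H$ and $N:\bU\to H$ are bounded and linear. The symmetric bilinear map $F:V\times V\to V'$ satisfies
\begin{subequations}\label{eq:F}
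\begin{align}
\ip{F(x,x)}{x}&=0,\label{eq:F0}\\
|\ip{F(x,z)}{w}|&\le c\,|x|^{1/4}\|x\|^{3/4}\,|z|^{1/4}\|z\|^{3/4}\,\|w\|,\label{eq:F1}\\
|\ip{F(x,z)}{w}|&\le c\,\|x\|^{1/2}|Lx|^{1/2}\min\{\|z\|\,|w|,\ |z|\,\|w\|\}.\label{eq:F2}
\end{align}
\end{subequations}
The cost to be minimized is
\begin{equation}\label{eq:cost}
J=\int_0^T r(t,x,u)\,dt+g(x(T)),\qquad r(t,x,u)=r_0(t,x)+\half\ip{Cu}{u}.
\end{equation}
The operator $C$ is bounded, self-adjoint and coercive. The functions $r_0(t,\cdot)$ and $g$ are nonnegative continuous quadratic polynomials on $H$, with constant Hessians $B$ and $G$. The lower-order coefficients of $r_0$ are continuous in $t$, and $\nabla g$ maps $V$ continuously into $V$. Thus tracking costs are allowed. \emph{These assumptions are in force throughout.}

They cover every finite-dimensional QQR with an energy-conserving nonlinearity and $C>0$, such as the Lorenz system: take $L=I$ and adjust $M$. They also cover the Navier--Stokes equations in two or three dimensions, on a smooth bounded domain with no-slip walls or on a torus with zero mean. There $L$ is the viscosity times the Stokes operator, and $F$ is minus the symmetrized, projected convection term. Conditions \eqref{eq:F} follow from integration by parts and the Ladyzhenskaya, Sobolev and Agmon inequalities \cite{CFo}.

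\begin{definition}
Let $E_0\ge\half|x_0|^2$. A \emph{process} starting from $(t_0,x_0,E_0)$ is a triple $(x,E,u)$ on $[t_0,T]$ with these initial values, such that $u\in L^2$, $x\in L^2(V)$ is weakly continuous in $H$, \eqref{eq:state} holds in $V'$, and $E$ is absolutely continuous with
\begin{equation}\label{eq:energy}
\dot E=\ip{f(t,x,u)}{x}=-\|x\|^2+\ip{A+Mx+Nu}{x},\qquad E\ge\half|x|^2 .
\end{equation}
Its cost is \eqref{eq:cost} with the integral taken over $[t_0,T]$. The infimum of the costs is $\cV(t_0,x_0,E_0)$, and we put $J^*(x^0)=\cV(0,x^0,\half|x^0|^2)$.
\end{definition}

The processes that define $J^*(x^0)$ are exactly the Leray--Hopf solutions, that is, the weak solutions that satisfy the energy inequality from time $0$. By Gronwall's inequality every process obeys
\begin{equation}\label{eq:apriori}
\sup E+\int\|x\|^2\,dt\le c\,(1+E_0+\|u\|_{L^2}^2).
\end{equation}
The \emph{$n$-mode problem} is obtained by replacing $H,f,x^0$ by $P_nH,P_nf,P_nx^0$. It belongs to the same class, and \eqref{eq:apriori} holds with the same constant. The case $n=\infty$ is the original problem.

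We need the usual compactness argument in a form that allows approximate processes. The data are extended to $t<0$ by their values at $0$.

\begin{lemma}\label{lem:compact}
Let $t_k\to t_0\in[0,T]$. On $[t_k,T]$ let $x_k\in L^2(V)$ and $u_k\in L^2$, and let $(y_k,E_k)$, with values in $P_kH\times\R$, solve
\[
\dot y_k=P_kf(t,x_k,u_k),\qquad \dot E_k=\ip{f(t,x_k,u_k)}{x_k}.
\]
Let $x_k^T\in H$. Assume that $\sup|x_k|+|x_k^T|+\|u_k\|_{L^2}\le c$, that $E_k(T)\ge-c$, that $y_k(t_k)\rightharpoonup x_0$ and $E_k(t_k)\to E_0\ge\half|x_0|^2$, and that
\[
\int_{t_k}^T\Big(|y_k-P_kx_k|+(\half|x_k|^2-E_k)_+\Big)dt+|y_k(T)-P_kx_k^T|\to0 .
\]
Then there is a process $(x,E,u)$ starting from $(t_0,x_0,E_0)$ such that, along a subsequence and after extension by zero, $x_k\to x$ in $L^2(H)$, $u_k\rightharpoonup u$ and $x_k^T\rightharpoonup x(T)$. Along this subsequence its cost is at most $\liminf\big(\int_{t_k}^T r(t,x_k,u_k)\,dt+g(x_k^T)\big)$.
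\end{lemma}

\begin{proof}
The equation for $E_k$ and the lower bound on $E_k(T)$ bound $x_k$ in $L^2(V)$. By \eqref{eq:F1}, $P_jy_k$ is bounded in $W^{1,4/3}$ for each $j$. We extend it to the left by a constant and may assume that it converges uniformly, for each $j$. Now $P_j(y_k-x_k)\to0$ in $L^1$, $x_k$ is bounded in $H$, and $\int|(I-P_j)x_k|^2\le c/\lambda_{j+1}$. Hence $x_k$ converges in $L^2(H)$, and weakly in $L^2(V)$. The limit $x$ has a weakly continuous representative, with $x(t_0)=x_0$ and $x_k^T\rightharpoonup x(T)$. We may assume that $u_k\rightharpoonup u$.

By \eqref{eq:F1} and H\"older's inequality, $F(x_k,x_k)\to F(x,x)$ in $L^1(V')$, so $x$ solves \eqref{eq:state}. Define $E$ by the equation in \eqref{eq:energy} and $E(t_0)=E_0$. Weak lower semicontinuity gives $E(t)\ge\limsup E_k(t)$ for $t>t_0$. Thus $E\ge\half|x|^2$ almost everywhere, and by weak continuity everywhere. Finally, each of the three terms of the cost is lower semicontinuous under these convergences.
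\end{proof}

Applied to Galerkin solutions and to minimizing sequences, the lemma shows that every control admits a process and that optimal processes exist. Fix $\rho_0>0$; from now on initial states satisfy $|x^0|<\rho_0$. Comparison with $u=0$ and \eqref{eq:apriori} give a number $\rho$, independent of $n$, such that
\begin{equation}\label{eq:rho}
E\le\rho-1\quad\text{along every optimal process of every $n$-mode problem, } n\le\infty .
\end{equation}
Since $\rho_0$ is arbitrary, this is no restriction on the initial state.

A process starting from $(0,x^0,\half|x^0|^2)$ is \emph{strong} if $x$ belongs to
\[
\cX:=H^1(H)\cap L^2(D(L))\subset C(V).
\]
Then $E=\half|x|^2$. The embedding $\cX\subset L^4(V)$ is compact. For $x,p\in\cX$ define
\[
K_xz=Mz+2F(x,z),\qquad \ip{W_pz}{w}=\ip{Bz}{w}+2\ip{F(z,w)}{p}.
\]
Polarization of \eqref{eq:F0} gives $\ip{F(x,z)}{w}+\ip{F(z,w)}{x}+\ip{F(w,x)}{z}=0$. With \eqref{eq:F1} and \eqref{eq:F2} this yields
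\begin{equation}\label{eq:KW}
|K_xz|+|K_x^*z|+|W_pz|\le m(t)\|z\|,\qquad |\ip{K_xz}{z}|+|\ip{W_pz}{z}|\le c\,|z|^{1/2}\|z\|^{3/2},
\end{equation}
where $c$ and $\|m\|_{L^4}$ are bounded when $x,p$ are bounded in $\cX$. By the standard energy estimates, the equation $\dot z+Lz=K_xz+h$ with $h\in L^2(H)$ and $z(0)\in V$ has exactly one solution in $L^2(V)$, and
\begin{equation}\label{eq:linear}
\|z\|_{\cX}\le c\,(\|z(0)\|+\|h\|_{L^2(H)}).
\end{equation}
The same holds for the adjoint equation, backward in time.

Let $(x^*,u^*)$ be a strong process. We compare other processes with it through
\[
z=x-x^*,\qquad v=u-u^*,\qquad e=E-\ip{x^*}{x}+\half|x^*|^2\ \ge\ \half|z|^2 .
\]
The product rule for $\ip{\gamma}{x}$ holds along every process if $\gamma\in C(V)\cap H^1(V')$, as one sees by approximating $\gamma$ by $P_j\gamma$. It gives the relative energy identity
\begin{equation}\label{eq:rel}
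\dot e=-\|z\|^2+\ip{K_{x^*}z+Nv}{z}\le c\,e+|v|^2 .
\end{equation}
The costate $p\in\cX$ of $(x^*,u^*)$, whose sign is opposite to that in \cite{AG}, is defined by
\begin{equation}\label{eq:costate}
-\dot p+Lp=K_{x^*}^*p+\nabla r_0(t,x^*),\qquad p(T)=\nabla g(x^*(T)).
\end{equation}
Differentiating $\ip{p}{z}$ shows that the difference of the two costs is
\begin{equation}\label{eq:excess}
\ip{p(0)}{z(0)}+\int_0^T\!\ip{Cu^*+N^*p}{v}\,dt+\half\int_0^T\!\big(\ip{W_pz}{z}+\ip{Cv}{v}\big)dt+\half\ip{Gz(T)}{z(T)} .
\end{equation}
By \eqref{eq:linear} and the implicit function theorem, strong solutions persist under small changes of $(x^0,u)\in V\times L^2$ and depend smoothly on these data. So \eqref{eq:excess} gives the first two derivatives of the cost. In particular, a strong optimal process is an \emph{extremal}, meaning that $u^*=-C^{-1}N^*p$. For an extremal, $u^*$ is continuous and $x^*,p\in C(V)\cap C^1(V')$. Its second variation is
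\[
\cQ(v)=\half\int_0^T\!\big(\ip{W_pz}{z}+\ip{Cv}{v}\big)dt+\half\ip{Gz(T)}{z(T)},\qquad \dot z+Lz=K_{x^*}z+Nv,\quad z(0)=0 .
\]

\begin{definition}
An initial state $x^0\in V$ is \emph{regular} if its optimal process is unique and strong, and $\cQ(v)\ge\sigma\|v\|_{L^2}^2$ for some $\sigma>0$.
\end{definition}

\section{A convex dual principle with finitely many additional dual functions}\label{sec:dual}

The primal variables are $U=(x,\zeta,u)\in V\times\R\times\bU$, where $\zeta$ records the slack in the energy inequality. We put
\[
E=\half(|x|^2+\zeta^2),\qquad \|U\|^2=\|x\|^2+\zeta^2+|u|^2,\qquad \cU=\{U: E\le\rho\}.
\]
A \emph{potential} is a function
\begin{equation}\label{eq:potential}
\phi(t,x,E)=\ip{\gamma(t)}{x}+\psi(t,P_kx,E),\qquad \gamma\in C(V)\cap C^1(V'),
\end{equation}
where $k$ is finite, and $\psi$, $\partial_t\psi$ and all their derivatives in $Y=(y,E)\in P_kH\times\R$ are continuous. Its derivative along the dynamics is
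\[
\cT\phi(t,U)=\ip{\dot\gamma}{x}+\partial_t\psi+\ip{f(t,x,u)}{\ \gamma+\partial_y\psi+x\,\partial_E\psi},
\]
and its running and terminal \emph{residuals} are
\[
R_\phi=r+\cT\phi,\qquad R^T_\phi=g(x)-\phi(T,x,E).
\]
By the chain rule, the cost of any process starting from $(t_0,x_0,E_0)$ equals
\begin{equation}\label{eq:identity}
\phi(t_0,x_0,E_0)+\int_{t_0}^TR_\phi\,dt+R_\phi^T ,
\end{equation}
with the residuals evaluated along the process.

The potential has \emph{order} $(k,d)$ if $\psi=\sum_{|\alpha|\le d}\mu_\alpha(t)Y^\alpha$. The dual functions are then $D=(\gamma,(\mu_\alpha))$, the Lagrangian is $-R_\phi$, and the \emph{dual functional} is
\begin{equation}\label{eq:dual}
S_{k,d}[D]=\int_0^T\sup_{U\in\cU}\big(-R_\phi(t,U)\big)\,dt+\sup_{U\in\cU}\big(-R_\phi^T\big)-\phi(0,x^0,\half|x^0|^2).
\end{equation}
The integrand is lower semicontinuous in $t$ and bounded below. The residuals are affine in $(D,\dot D)$, so \emph{$S_{k,d}$ is convex}, with values in $(-\infty,\infty]$. For $\psi=0$ the Lagrangian is $-\ip{\dot\gamma}{x}-\ip{f}{\gamma}-r$. This is the part of the Lagrangian of \cite{AG} that belongs to the state equation, with $r$ as the auxiliary potential. As there, the \emph{dual-to-primal mapping} assigns to $D$ the maximizer of the Lagrangian.

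By continuity, the terminal supremum is unchanged if $x$ ranges over $H$. Applying \eqref{eq:identity} to an optimal process and using \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:weak}
S_{k,d}[D]\ge-J^*(x^0)\qquad\text{for all }D.
\end{equation}
We call the order $(k,d)$ \emph{exact} at $x^0$ if equality holds for some $D$. All higher orders are then exact too.

\begin{remark}
For the $n$-mode problem, $\gamma$ takes values in $P_nH$, so $D$ consists of at most $n+\binom{k+1+d}{d}$ scalar functions of time. The suprema in \eqref{eq:dual} do not hide an $n$-dimensional nonconvex search. For fixed $Y=(P_kx,E)$, the Lagrangian is quadratic in $q=(I-P_k)x$ and $u$, by \eqref{eq:F0}. After $u$ is eliminated, one maximizes a quadratic polynomial over the ball $|q|^2\le2E-|P_kx|^2$. This is a trust-region problem, which is solved by linear algebra and one scalar multiplier. Only the maximization over the $k+1$ variables $Y$ remains.
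\end{remark}

\section{The duality gap vanishes in the limit}\label{sec:limit}

We call a potential \emph{strict} if, for some $\delta>0$,
\begin{equation}\label{eq:strict}
R_\phi\ge\delta(1+\|U\|^2),\qquad R^T_\phi\ge\delta\qquad\text{on }[0,T]\times\cU .
\end{equation}
On $\cU$ we have $\|f\|_{V'}+|\ip fx|\le c(1+\|U\|^2)$. Strictness therefore survives small changes of $\gamma$ in $C(V)\cap C^1(V')$, and changes of $\psi$ that are small in $C^1$ on bounded sets.

Let $\cZ=\{(t,x,E)\in[0,T]\times H\times\R:\half|x|^2\le E\le\rho\}$. With the weak topology in $x$, this is a compact metrizable space on which every potential is continuous.

\begin{proposition}\label{prop:global}
There are strict potentials $w_k=w_k(t,P_kx,E)$, $k\ge 1$, such that $\liminf w_k(Z_k)\ge\cV(Z)$ whenever $Z_k\to Z$ in $\cZ$.
\end{proposition}

\begin{proof}
Put $Y_k(U)=(P_kx,E)$ and $b_k(t,U)=(P_kf,\ip fx)$. We use a finite-dimensional control problem in which all of $U$ is the control. For $t\in[-1,T]$ and $Y\in P_kH\times\R$, let
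\[
\cW(t,Y)=\inf\Big\{\int_t^T\!\Big(r(s,U(s))+k\,|Y(s)-Y_k(U(s))|\Big)ds+g(x^T)+k\,|Y(T)-Y_k(U^T)|\Big\}.
\]
The infimum is over piecewise constant $U(\cdot)$ with values in $\cU$ and over $U^T\in\cU$, and $Y(s)=Y+\int_t^sb_k(s',U(s'))\,ds'$. The function $\cW$ is nonnegative and locally bounded. It is uniformly Lipschitz in $Y$, because the velocity does not depend on $Y$. Using a constant control $U$ on $[t,t+\tau]$ gives
\begin{equation}\label{eq:dp}
\cW(t,Y)\le\cW(t+\tau,Y(t+\tau))+\int_t^{t+\tau}\!\big(r(s,U)+k\,|Y(s)-Y_k(U)|\big)ds .
\end{equation}
With $U=0$ we get $\cW(t,Y)\le\cW(t+\tau,Y)+c_k\tau$ on bounded sets. In particular $\cW$ is measurable, and $\cW(t,Y_k(U))\le g(x)+c_k(T-t)$.

Let $\cW^\eps(t,Y)$ be the average of $\cW(t-\eps s,Y-\eps Y')$ against a smooth probability density supported in $\{\half<s<1,\ |Y'|<1\}$. The functions $b_k$ and $r$ are continuous in $t$, uniformly for $U\in\cU$. Apply \eqref{eq:dp} at $(t-\eps s,Y_k(U)-\eps Y')$, average, divide by $\tau$ and let $\tau\to0$. This gives
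\[
r+\partial_t\cW^\eps+\partial_Y\cW^\eps\cdot b_k\ge-o(1)\qquad\text{at }(t,Y_k(U))
\]
as $\eps\to0$, uniformly on $[0,T]\times\cU$. Also $g(x)-\cW^\eps(T,Y_k(U))\ge-c_k\eps$. Choose $\eps\le1/k$ so that both errors are at most $1/k$, and set
\[
w_k=(1-\tfrac1k)\,\cW^\eps-\tfrac1k\big(E+c_0(T+1-t)\big).
\]
Then $kR_{w_k}\ge r-\ip fx+c_0-1$ and $kR^T_{w_k}\ge c_0-1$. By \eqref{eq:energy} and the coercivity of $C$, $w_k$ is strict if $c_0$ is large, independently of $k$.

Now let $Z_k\to Z$, and pass to a subsequence along which $w_k(Z_k)$ tends to its lower limit, which we may assume finite. The value of $\cW^\eps$ at $Z_k$ is an average. Hence there is a starting point within $2/k$ of $(t_k,P_kx_k,E_k)$, and a control for the auxiliary problem, whose cost is at most $w_k(Z_k)+o(1)$. These costs are bounded, so the controls $u$ are bounded in $L^2$ and the penalized distances are $O(1/k)$. Lemma~\ref{lem:compact} applies, with $Y(\cdot)$ in the role of $(y_k,E_k)$. It produces a process starting from $Z$ with cost at most $\lim w_k(Z_k)$.
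\end{proof}

\begin{theorem}\label{thm:limit}
For every initial state $x^0\in H$, $\inf S_{k,d}$ decreases to $-J^*(x^0)$ as $k,d\to\infty$.
\end{theorem}

\begin{proof}
Approximate $w_k$ in $C^1$ by a polynomial $\psi$ in $(t,Y)$ that is still strict. The corresponding $D$ satisfies $S_{k,d}[D]\le-\psi(0,P_kx^0,\half|x^0|^2)$. Proposition~\ref{prop:global} and \eqref{eq:weak} give the claim.
\end{proof}

\section{Exactness at a finite order that is independent of the mesh}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $x^0$ be regular. There are an order $(k,d)$, an integer $n_0$ and a neighbourhood $\mathcal O$ of $x^0$ in $V$ such that the following holds for the $n$-mode problem with initial state $P_n\tilde x^0$, whenever $\tilde x^0\in\mathcal O$ and $n_0\le n\le\infty$.
\begin{enumerate}
\item[(i)] The initial state is regular, and the order $(k,d)$ is exact: $\min S_{k,d}=-J^*$.
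\item[(ii)] For some minimizer $D$, the Lagrangian has a unique maximizer at each time. It is $(x(t),0,u(t))$, where $(x,u)$ is the optimal process.
\item[(iii)] For every minimizer $D$, the optimal process is the unique strong solution of the state equation with the feedback
\begin{equation}\label{eq:feedback}
u=-C^{-1}N^*\big(\gamma+\partial_y\psi+x\,\partial_E\psi\big),\qquad E=\half|x|^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Only the optimal process is assumed to be strong. In three dimensions its competitors may be singular or non-unique Leray--Hopf solutions. Every strong optimal process $(x^*,u^*)$ satisfies the hypothesis after an arbitrarily small change of the cost. Indeed, add $\eps|u-u^*(t)|^2$ to $r$ and use \eqref{eq:rel} for uniqueness. A shift of $u$ and $A$ restores the form \eqref{eq:cost}.
\end{remark}

In this section $(x^*,u^*)$ is the optimal process of the regular state $x^0$, and $p$ is its costate. We write $U^*=(x^*,0,u^*)$, $K=K_{x^*}$ and $W=W_p$, and we let $j(t)$ be the cost of this process on $[t,T]$. The quantities $z$, $v$ and $e=\half(|z|^2+\zeta^2)$ are now regarded as functions of $(t,U)$. Note that $e$ is a potential, and that $\cT e$ is the middle expression in \eqref{eq:rel}.

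The proof builds a potential near the optimal process, joins it to one of the $w_k$, and then perturbs the result. We start with the local construction, in which the high modes are treated as additional controls.

\begin{proposition}\label{prop:local}
There are $k$, numbers $\kappa,\theta,\delta,\eps_0>0$, and a $C^1$ family $\Pi(t)$ of symmetric operators on $P_kH$, such that the potentials
\[
\phi_0=j+\ip pz+\half\ip{\Pi P_kz}{P_kz}-\kappa e,\qquad \phi_1=\phi_0-\theta\,(T+1-t)\,e
\]
satisfy, wherever $e\le\eps_0$,
\[
R_{\phi_0}\ge0,\quad R^T_{\phi_0}\ge0,\qquad R_{\phi_1}\ge\delta\|U-U^*\|^2,\quad R^T_{\phi_1}\ge\delta e .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: coercivity with free high modes.} For $z\in L^2(V)$, $v\in L^2$ and $z_T\in H$, put $\nu^2=\int_0^T(\|z\|^2+|v|^2)\,dt+|z_T|^2$. Call the triple \emph{$k$-admissible} if $y=P_kz$ satisfies
\begin{equation}\label{eq:kadm}
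\dot y=P_k(-Lz+Kz+Nv),\qquad y(0)=0,\qquad y(T)=P_kz_T .
\end{equation}
The triples that are admissible for all $k$ are the solutions of the linearized equation. By regularity and \eqref{eq:linear}, we can fix $\kappa>0$ such that $C\ge2\kappa$, and $\cQ(v)\ge\kappa\nu^2$ for these solutions. Define
\begin{align*}
\ell(t,z,v)&=\half\ip{Wz}{z}+\half\ip{Cv}{v}+\kappa\big(\|z\|^2-\ip{Kz+Nv}{z}\big)-\tfrac\kappa4(\|z\|^2+|v|^2),\\
\ell^T(z)&=\half\ip{Gz}{z}+\tfrac\kappa4|z|^2,\qquad\quad \mathcal I=\int_0^T\ell\,dt+\ell^T(z_T).
\end{align*}
For solutions of the linearized equation, the energy identity gives $\mathcal I=\cQ(v)-\frac\kappa4\nu^2\ge\frac{3\kappa}4\nu^2$. We claim that for all large $k$,
\begin{equation}\label{eq:coercive}
\mathcal I\ge\tfrac\kappa8\nu^2\qquad\text{for all $k$-admissible triples.}
\end{equation}
Write $\mathcal I-\frac\kappa8\nu^2=\mathcal I_1+\mathcal I_2$, where $\mathcal I_1=\int\big(\half\ip{Wz}{z}-\kappa\ip{Kz+Nv}{z}\big)dt$. The quadratic form $\mathcal I_2$ satisfies $\mathcal I_2\ge\frac\kappa8\nu^2$, so it is weakly lower semicontinuous.

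If the claim fails, there are $k$-admissible triples, with $k\to\infty$, such that $\nu=1$ and $\mathcal I_1+\mathcal I_2<0$. A subsequence converges weakly to a solution of the linearized equation. The functions $z$ converge strongly in $L^2(H)$, because each fixed mode is bounded in $H^1(0,T)$ and $z$ is bounded in $L^2(V)$. By \eqref{eq:F1} and the identity $2\ip{F(x^*,z)}{z}=-\ip{F(z,z)}{x^*}$, the form $\mathcal I_1$ passes to the limit. The limit thus has $\mathcal I\le\frac\kappa8\nu^2$, and so it is zero. But then $\mathcal I_1\to0$ while $\mathcal I_2\ge\frac\kappa8$, a contradiction.

\emph{Step 2: a finite-dimensional Riccati equation.} Regard the differential equation in \eqref{eq:kadm} as a linear system with state $y$ and control $(q,v)$, where $q=(I-P_k)z$ is measured in the norm of $V$. Its coefficients and those of $\ell$ are bounded and continuous in $t$. By \eqref{eq:KW} and $|q|\le\lambda_{k+1}^{-1/2}\|q\|$, the form $\ell(t,q,v)$ is uniformly coercive for large $k$. Fix $k$ such that this and \eqref{eq:coercive} hold. The Riccati equation
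\begin{align*}
\half\ip{\dot\Pi y}{y}+\min_{q,v}\big\{\ip{-Lz+Kz+Nv}{\Pi y}+\ell(t,z,v)\big\}&=0,\qquad z=y+q,\\
\half\ip{\Pi(T)y}{y}&=\min_{q\in(I-P_k)H}\ell^T(y+q),
\end{align*}
has a $C^1$ solution near $T$. For $t_0$ in its interval of existence, $\half\ip{\Pi(t_0)y_0}{y_0}$ is the least value of $\int_{t_0}^T\ell\,dt+\ell^T$ with $y(t_0)=y_0$.

The zero control shows that this value is at most $c|y_0|^2$. For a lower bound, split a trajectory into the response to $y_0$ with zero control and a remainder with zero initial value. Extend the remainder by zero to $[0,t_0]$ and apply \eqref{eq:coercive} to it. The cost is then at least $\frac\kappa8\nu^2-c|y_0|\nu-c|y_0|^2\ge-c'|y_0|^2$. Hence $\Pi$ stays bounded and exists on $[0,T]$.

\emph{Step 3: the residuals.} By \eqref{eq:costate} and $Cu^*+N^*p=0$, the residuals of $j+\ip pz$ are $\half\ip{Wz}{z}+\half\ip{Cv}{v}$ and $\half\ip{Gz}{z}$. Combining this with \eqref{eq:rel} and the Riccati equation gives
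\[
R_{\phi_0}\ge\tfrac\kappa4(\|z\|^2+|v|^2)+\ip{F(z,z)}{\Pi P_kz},\qquad R^T_{\phi_0}\ge\kappa e-\tfrac\kappa4|z|^2\ge\tfrac\kappa2e .
\]
The cubic term is bounded by $c|z|\,\|z\|^2$. Thus $R_{\phi_0}\ge\frac\kappa8(\|z\|^2+|v|^2)$ for $e\le\eps_0$, if $\eps_0$ is small. Passing to $\phi_1$ adds $\theta e$ to the terminal residual, and at least $\theta e-c\theta(\|z\|^2+|v|^2)$ to the running one. It remains to take $\theta$ small.
\end{proof}

\begin{lemma}\label{lem:tube}
There is $\eps_1\in(0,\eps_0]$ such that $\cV\ge\phi_0$ on $\cZ\cap\{e\le\eps_1\}$.
\end{lemma}

\begin{proof}
Otherwise there are points $Z_i=(t_i,x_i,E_i)$ with $e(Z_i)\to0$, and processes starting from them with controls $u_i$ and costs $J_i<\phi_0(Z_i)$. We may assume that $t_i\to t_0$. Then $\phi_0(Z_i)\to j(t_0)$.

Lemma~\ref{lem:compact} gives a limit process that starts from $(t_0,x^*(t_0),\half|x^*(t_0)|^2)$ and has cost at most $j(t_0)$. Preceded by $(x^*,u^*)$ on $[0,t_0]$, it is optimal for $x^0$, so it coincides with $(x^*,u^*)$. Hence $J_i\to j(t_0)$. The terms of the cost are separately lower semicontinuous, so each of them converges. This implies $\|u_i-u^*\|_{L^2(t_i,T)}\to0$.

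By \eqref{eq:rel}, the $i$-th process stays in $\{e\le\eps_0\}$ for large $i$. Then \eqref{eq:identity} and Proposition~\ref{prop:local} give $J_i\ge\phi_0(Z_i)$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:sharp}
There are $\delta>0$ and a potential $\phi$, equal to $\phi_1$ near the optimal process, such that
\begin{equation}\label{eq:sharp}
R_\phi\ge\delta\|U-U^*\|^2,\qquad R^T_\phi\ge\delta e\qquad\text{on }[0,T]\times\cU .
\end{equation}
Both residuals vanish at $U^*$.
\end{proposition}

\begin{proof}
The set $\cZ_1=\cZ\cap\{e\le\eps_1\}$ is compact. By Proposition~\ref{prop:global} and Lemma~\ref{lem:tube}, some $w_i$ satisfies $w_i\ge\phi_0-\theta\eps_1/8$ on $\cZ_1$. Let $\gamma_1$ be the field $\gamma$ in a representation \eqref{eq:potential} of $\phi_1$, and put
\[
\phi_2=w_i+\ip{(I-P_k)\gamma_1}{x},\qquad \tilde e=e+\ip{(I-P_k)x^*}{x}.
\]
Since $(I-P_k)\gamma_1\to0$ in $C(V)\cap C^1(V')$, we can enlarge $k$ until the following hold:
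\begin{itemize}
\item $\phi_2$ is strict, with some constant $\delta_2$ in \eqref{eq:strict}, and $\phi_2\ge\phi_0-\theta\eps_1/4$ on $\cZ_1$;
\item $|\tilde e-e|\le\eps_1/10$ on $\cZ$;
\item $\phi_1-\phi_2$ and $\tilde e$ depend on $(t,P_kx,E)$ only.
\end{itemize}
Because $\phi_1\le\phi_0-\theta e$, we have $\phi_1-\phi_2\le-\theta\eps_1/4$ where $\eps_1/2\le e\le\eps_1$. Along the optimal process $\phi_1=j$, and \eqref{eq:identity} applied to $\phi_2$ gives $\phi_1-\phi_2\ge\delta_2$ there.

Take $0<s_0<\min\{\delta_2,\theta\eps_1/4\}$. Let $\beta$ be smooth, with $0\le\beta'\le1$, $\beta(s)=0$ for $s\le-s_0$, and $\beta(s)=s$ for $s\ge s_0$. Let $\chi$ be a smooth cutoff, equal to $1$ below $0.7\,\eps_1$ and to $0$ above $0.8\,\eps_1$. Then
\[
\phi=\phi_2+\chi(\tilde e)\,\beta(\phi_1-\phi_2)
\]
is a potential that equals $\phi_1$ near the optimal process.

Where $e\ge\eps_1/2$, the second term vanishes together with its derivatives, so the residuals are those of $\phi_2$. Where $e<\eps_1/2$, the cutoff is locally $1$, and
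\[
R_\phi=\beta'R_{\phi_1}+(1-\beta')R_{\phi_2}.
\]
In that region either $\phi=\phi_1$ or $\phi\le\phi_2+s_0$, so $R_\phi^T\ge\min\{R^T_{\phi_1},\delta_2-s_0\}$. Since $U^*$ and $e$ are bounded, \eqref{eq:sharp} follows.
\end{proof}

The next lemma is the usual approximation argument for a nonsingular solution \cite{BRR}.

\begin{lemma}\label{lem:nearby}
If $n\le\infty$ is large and $\tilde x^0$ is close to $x^0$ in $V$, the $n$-mode problem with initial state $P_n\tilde x^0$ has an extremal with state and costate $(\tilde x,\tilde p)$. These converge to $(x^*,p)$ in $\cX^2$ as $n\to\infty$ and $\tilde x^0\to x^0$.
\end{lemma}

\begin{proof}
The extremals are the fixed points of the map $\Theta_n:(x,\pi)\mapsto(\hat x,\hat\pi)$ on $\cX^2$ defined by
\begin{align*}
\dot{\hat x}+L\hat x&=P_n\big(A+Mx+F(x,x)-NC^{-1}N^*\pi\big),&\hat x(0)&=P_n\tilde x^0,\\
-\dot{\hat\pi}+L\hat\pi&=P_n\big(K_x^*\pi+\nabla r_0(t,x)\big),&\hat\pi(T)&=P_n\nabla g(\hat x(T)).
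\end{align*}
These maps are quadratic, with uniformly bounded second derivatives, and $\Theta_n(x^*,p)\to(x^*,p)$. By \eqref{eq:KW} and the compactness of $\cX\subset L^4(V)$, the linearized right-hand sides are compact operators from $\cX^2$ to $L^2(H)$. Hence the derivatives $\Theta_n'(x^*,p)$ converge in norm to the compact operator $\Theta_\infty'(x^*,p)$.

A fixed vector $(z,\pi)$ of that operator solves the Jacobi system
\begin{equation}\label{eq:jacobi}
\begin{aligned}
\dot z+Lz&=Kz+Nv,& z(0)&=0,\qquad v=-C^{-1}N^*\pi,\\
-\dot\pi+L\pi&=K^*\pi+Wz,& \pi(T)&=Gz(T).
\end{aligned}
\end{equation}
Integrating the derivative of $\ip\pi z$ gives $\cQ(v)=0$. Thus $v$, $z$ and $\pi$ vanish. By the Fredholm alternative, the operators $I-\Theta_n'(x^*,p)$ have uniformly bounded inverses for large $n$. The Newton--Kantorovich theorem gives the fixed points and their convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
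Let $\phi=\ip\gamma x+\psi(t,P_kx,E)$ be the potential of Proposition~\ref{prop:sharp}. Let $\tilde\psi$ be a polynomial in $(t,Y)$ that is within $\eps$ of $\psi$ in $C^1([0,T];C^3)$, on a cube containing all values of $Y$ on $\cU$. Let $n\ge k$, and let $(\tilde x,\tilde u,\tilde p)$ be an extremal from Lemma~\ref{lem:nearby} with $(\tilde x,\tilde p)$ within $\eps$ of $(x^*,p)$. Put $\tilde U=(\tilde x,0,\tilde u)$ and
\[
\tilde\gamma=\tilde p-\partial_y\tilde\psi-\tilde x\,\partial_E\tilde\psi,\qquad \tilde\phi=\ip{\tilde\gamma}{x}+\tilde\psi,
\]
where the derivatives in $\tilde\gamma$ are evaluated along the extremal. Then $\tilde\gamma\in C(V)\cap C^1(V')$ takes values in $P_nH$. Since $\phi=\phi_1$ near the optimal process, $\gamma$ is given by the same formula in terms of $(x^*,p,\psi)$. Hence $\|\tilde\gamma-\gamma\|_{C(V)}\le c\eps$. The residuals of the $n$-mode problem are the restrictions of $R_{\tilde\phi}$ and $R^T_{\tilde\phi}$ to $x\in P_nH$.

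\emph{Step 1: $\tilde U$ is a critical point of the restricted residuals.} Regard $\tilde\phi$ as a function of $(t,x,\zeta)$. Then
\[
R_{\tilde\phi}=r+\partial_t\tilde\phi+\ip{f}{\nabla_x\tilde\phi},\qquad \nabla_x\tilde\phi(t,\tilde x,0)=\tilde p .
\]
Both residuals are even in $\zeta$. At $\tilde U$ the $u$-derivative of $R_{\tilde\phi}$ is $C\tilde u+N^*\tilde p=0$. Its $x$-derivative on $P_nH$ is
\[
\dot{\tilde p}+P_n\big(-L\tilde p+K_{\tilde x}^*\tilde p+\nabla r_0(t,\tilde x)\big)=0 .
\]
The $x$-derivative of the terminal residual is $P_n\nabla g(\tilde x(T))-\tilde p(T)=0$.

\emph{Step 2: it is their global minimizer.} For a function $\Phi$ of $U$, write
\[
[\Phi](U)=\Phi(U)-\Phi(\tilde U)-\Phi'(\tilde U)(U-\tilde U).
\]
Affine terms do not contribute to this remainder, so
\begin{equation}\label{eq:split}
[R_{\tilde\phi}]=[R_\phi]+[\cT(\tilde\psi-\psi)]+\ip{F(x-\tilde x,x-\tilde x)}{\tilde\gamma-\gamma}.
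\end{equation}
The last term is at most $c\eps\|U-\tilde U\|^2$ in absolute value, and so is the middle one. For $\|U-\tilde U\|\le1$ the latter follows from Taylor's formula. For $\|U-\tilde U\|\ge1$ it follows from $|\cT(\tilde\psi-\psi)|\le c\eps(1+\|U\|^2)$.

For the first term, note that $R_\phi(t,\cdot)$ has bounded derivatives up to order three on bounded subsets of $\cU$, uniformly in $t$. By \eqref{eq:rho}, $U^*(t)$ is an interior point of $\cU$. By \eqref{eq:sharp}, the gradient vanishes there and the Hessian is at least $2\delta$. So the Hessian is at least $\delta$ on a ball about $U^*(t)$ whose radius is independent of $t$. For small $\eps$ this gives $[R_\phi]\ge\frac\delta2\|U-\tilde U\|^2$ on that ball. Outside the ball, again for small $\eps$,
\[
[R_\phi]\ge\delta\|U-U^*\|^2-c\eps^2-c\eps\|U-\tilde U\|\ge\tfrac\delta2\|U-\tilde U\|^2 .
\]
None of the constants depends on $n$ or $\tilde x^0$. By Step 1 and \eqref{eq:split}, we can fix $\eps$ so that
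\begin{equation}\label{eq:final}
R_{\tilde\phi}(t,U)-R_{\tilde\phi}(t,\tilde U(t))\ge\tfrac\delta4\|U-\tilde U(t)\|^2\qquad\text{for }U\in\cU,\ x\in P_nH .
\end{equation}
The same argument in the space $H\times\R$ shows that, for small $\eps$, $(\tilde x(T),0)$ minimizes the restricted terminal residual. The choice of $\eps$ determines $\tilde\psi$ and its degree $d$, as well as $n_0$ and $\mathcal O$.

\emph{Step 3: conclusion.} For the dual functions of $\tilde\phi$, the suprema in \eqref{eq:dual} are attained along $\tilde U$. By \eqref{eq:identity}, $S_{k,d}$ equals minus the cost of $(\tilde x,\tilde u)$. Together with \eqref{eq:weak}, this shows that the process is optimal and the order is exact.

By \eqref{eq:identity} and \eqref{eq:final}, any process with $E\le\rho$ has cost at least $J^*+\frac\delta4\int\|U-\tilde U\|^2dt$. This gives uniqueness. Applied to the strong solutions with controls $\tilde u+sv$, $s\to0$, it gives coercivity of the second variation. This proves (i), and \eqref{eq:final} proves (ii).

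Let $D$ be any minimizer. Equality in \eqref{eq:weak} forces $\tilde U(t)$ to maximize its Lagrangian for almost every $t$. Differentiation in $u$ gives \eqref{eq:feedback}. The feedback is Lipschitz on bounded subsets of $H$, so \eqref{eq:rel} shows that the closed loop has no other strong solution.
\end{proof}

\section{The two-dimensional Navier--Stokes equations}\label{sec:2d}

In this section we assume in addition:
\begin{quote}
(W) For all $x^0\in V$ and $u\in L^2$, \eqref{eq:state} has a strong solution, and its norm in $\cX$ is bounded when $(x^0,u)$ is bounded in $V\times L^2$.
\end{quote}
This is classical for the two-dimensional Navier--Stokes equations \cite{CFo}. When $\dim H<\infty$ it follows from \eqref{eq:apriori}. By \eqref{eq:rel}, each control then determines one process. The cost is a smooth function $J(x^0,u)$ on $V\times L^2$, whose first and second derivatives are bounded on bounded sets. Optimal controls are locally bounded, so $J^*$ is locally semiconcave, and in particular continuous, on $V$.

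\begin{theorem}\label{thm:generic}
Assume (W).
\begin{enumerate}
\item[(i)] Some finite order is exact at $x^0\in V$ if and only if $x^0$ is regular.
\item[(ii)] The regular states form an open dense subset of $V$. It has full measure for every Gaussian measure on $V$ with full support.
\item[(iii)] For almost every $x^0$ with respect to such a measure, one order $(k,d)$ is exact for all the $n$-mode problems, $1\le n\le\infty$, simultaneously.
\end{enumerate}
\end{theorem}

We use the following backward uniqueness theorem \cite{BT,Gh}. If $w\in\cX$ satisfies $|\dot w+Lw|\le m(t)\|w\|$ with $m\in L^2$, and $w$ vanishes at the final time, then $w=0$. We first extend it to a coupled forward-backward system.

\begin{lemma}\label{lem:uc}
Let $z,\pi\in\cX$ and $m\in L^2$ satisfy
\[
|\dot z+Lz|\le m\|z\|+c|\pi|,\qquad |\dot\pi-L\pi|\le m(\|\pi\|+\|z\|),\qquad z(0)=\pi(0)=0 .
\]
Then $z=\pi=0$.
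\end{lemma}

\begin{proof}
Testing the first inequality with $Lz$ and using Gronwall's inequality gives $\|z(t)\|^2\le c\int_0^t|\pi|^2$. The second inequality gives $\frac{d}{dt}|\pi|^2\ge-2m^2|\pi|^2-\|z\|^2$. Hence, for $s\le t$,
\[
|\pi(s)|^2\le|\pi(t)|^2+\Big(2\int_0^tm^2+ct^2\Big)\sup_{[0,t]}|\pi|^2 .
\]
If $\tau$ is small, it follows that $\sup_{[0,t]}|\pi|^2\le2|\pi(t)|^2$ for $t\le\tau$. Therefore $\|z(t)\|\le c|\pi(t)|$, and so $|\dot\pi-L\pi|\le c\,m\|\pi\|$ on $[0,\tau]$. Backward uniqueness, applied to $s\mapsto\pi(\tau-s)$, shows that $\pi$ vanishes on $[0,\tau]$, and hence so does $z$. Since $m^2$ is integrable, $\tau$ can be chosen independently of the starting time. Finitely many repetitions cover $[0,T]$.
\end{proof}

Fix $x^0$. By a \emph{degeneracy} we mean a triple $(z,\pi,v)$ with $v\ne0$ that is either
\begin{itemize}
\item the difference of the states, costates and controls of two optimal processes, or
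\item a solution of \eqref{eq:jacobi} at an optimal process.
\end{itemize}
In the first case, let $(x_1,p_1)$ and $(x_2,p_2)$ be the two extremals. Their difference solves \eqref{eq:jacobi} with $K$, $K^*$ and $W$ replaced by $K_{(x_1+x_2)/2}$, $K_{x_1}^*$ and $W_{p_2}$. In both cases, Lemma~\ref{lem:uc} and \eqref{eq:linear} therefore give
\begin{equation}\label{eq:deg}
\pi(0)\neq0,\qquad \|\pi\|_{\cX}\le c\,\|v\|_{L^2},
\end{equation}
with one constant $c$ for all degeneracies at $x^0$.

At an optimal process, $\cQ$ is nonnegative and is the sum of a coercive form and a compact form. If it is not coercive, it has a nonzero null vector, and the Euler--Lagrange equation of that vector is \eqref{eq:jacobi}. Thus \emph{every state that is not regular has a degeneracy}.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For a direction $a\in V$, consider the condition
\begin{equation}\label{eq:second}
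J^*(x^0+sa)+J^*(x^0-sa)-2J^*(x^0)\ge-c\,s^2\qquad\text{for some $c$ and all small }|s| .
\end{equation}
We claim that it implies $\ip{\pi(0)}{a}=0$ for every degeneracy at $x^0$.

If the degeneracy comes from two optimal controls $u_1,u_2$, the left side of \eqref{eq:second} is at most
\[
J(x^0+sa,u_1)+J(x^0-sa,u_2)-2J^*(x^0)=s\ip{\pi(0)}{a}+O(s^2),
\]
and the claim follows. If it solves \eqref{eq:jacobi} at an optimal control $u$, compare instead with the controls $u\pm s\lambda v$. The mixed second derivative of $J$ in the directions $(a,0)$ and $(0,v)$ is $\ip{\pi(0)}{a}$, by \eqref{eq:excess} and \eqref{eq:jacobi}. Since $\cQ(v)=0$, we obtain
\[
\partial^2_{x^0}J(x^0,u)[a,a]+2\lambda\ip{\pi(0)}{a}\ge-c\qquad\text{for all }\lambda\in\R,
\]
which proves the claim. By \eqref{eq:deg}, $x^0$ is therefore regular whenever \eqref{eq:second} holds for a dense set of directions.

(i) One implication is Theorem~\ref{thm:exact}. Conversely, suppose that $D$ gives equality in \eqref{eq:weak} at $x^0$. As a function of the initial state, $-S_{k,d}[D]$ is smooth, lies below $J^*$ near $x^0$, and touches it at $x^0$. So \eqref{eq:second} holds for all $a$.

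(ii) Openness is part of Theorem~\ref{thm:exact}. Let $(a_i)$ be a sequence in the Cameron--Martin space of the measure that is dense in $V$. The set on which \eqref{eq:second} fails for $a_i$ is Borel, because $J^*$ is continuous. It meets each line parallel to $a_i$ in a Lebesgue null set, because a semiconcave function of one variable is twice differentiable almost everywhere. By Fubini's theorem and quasi-invariance under translations along $a_i$, it has measure zero. The non-regular states lie in the union of these countably many sets. Density follows because the measure has full support.

(iii) The image of the measure under $P_n$ is a nondegenerate Gaussian measure. By (ii), for almost every $x^0$ the state $P_nx^0$ is regular for the $n$-mode problem for every $n\le\infty$. Theorem~\ref{thm:exact} gives one order for all $n\ge n_0$, and one for each of the finitely many remaining $n$. Take the largest $k$ and $d$.
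\end{proof}

\subsection{The exceptional initial states}

By Theorem~\ref{thm:generic}(i), the principle has to be changed at states that are not regular. We do this by adding finitely many integrators to the system. Let $(b_i)$ be an orthonormal basis of $\bU$, and let $l\ge1$. Introduce states $\eta=(\eta_{ij})$, for $i\le\min\{l,\dim\bU\}$ and $j\le l$, with
\[
\dot\eta_{i1}=\ip{u}{b_i},\qquad \dot\eta_{i,j+1}=\eta_{ij},\qquad \eta(0)=\xi,
\]
and add $\half|\eta(T)|^2$ to the cost. The enlarged problem satisfies the standing assumptions and (W): let $L$ be $\lambda_1I$ on the new coordinates, and compensate in $M$. We denote its dual functional by $S_{k,d}[D;\xi]$. When $\xi$ ranges over a ball, $\rho$ is chosen for all these initial states at once.

\begin{theorem}\label{thm:all}
Assume (W), and let $x^0\in V$ be arbitrary. There are $l$, a closed ball $\mathcal B$ of parameters $\xi$, and an order $(k,d)$ such that
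\[
\min_{(D_\xi)_{\xi\in\mathcal B}}\ \sup_{\xi\in\mathcal B}\,S_{k,d}[D_\xi;\xi]\ =\ \max_{\xi\in\mathcal B}\ \inf_D\,S_{k,d}[D;\xi]\ =\ -J^*(x^0).
\]
The functional minimized on the left is convex. The maximizers $\xi$ in the middle are in one-to-one correspondence with the optimal controls of the original problem. At each of them the infimum is attained, and every minimizer gives the corresponding control through \eqref{eq:feedback} for the enlarged system.
\end{theorem}

\begin{proof}
We have $\eta(T)=\Xi\xi+O_lu$, where $\Xi$ is invertible and $O_lu$ lists the moments
\[
\int_0^T\frac{(T-t)^{j-1}}{(j-1)!}\,\ip{u}{b_i}\,dt .
\]
By \eqref{eq:deg} and $v=-C^{-1}N^*\pi$, the vectors $v/\|v\|_{L^2}$ of all degeneracies at $x^0$ lie in a compact subset of the unit sphere of $L^2$. The open sets $\{O_lv\ne0\}$ increase with $l$ and cover the sphere. So we can fix $l$ such that $O_lv\neq0$ for every degeneracy.

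The optimal value of the enlarged problem is
\[
J^+(\xi)=\min_u\big\{J(x^0,u)+\half|\Xi\xi+O_lu|^2\big\}\ge J^*(x^0).
\]
Equality holds exactly when $\xi=-\Xi^{-1}O_lu$ for an optimal control $u$. These parameters form a bounded set; let $\mathcal B$ contain it. For each of them, the choice of $l$ shows that $u$ is unique. It also shows that the second variation $\cQ(v)+\half|O_lv|^2$ has no null vector, so that it is coercive. Hence $(x^0,\xi)$ is regular for the enlarged problem.

By Theorem~\ref{thm:exact}, each such $\xi$ has a neighbourhood on which $\min S_{k,d}=-J^+$ for one order. Every other $\xi\in\mathcal B$ has $J^+(\xi)>J^*(x^0)$. By Theorem~\ref{thm:limit}, there are then an order and a $D$ with $S_{k,d}[D;\xi]<-J^*(x^0)$, and this inequality persists near $\xi$ with the same $D$. Take a finite subcover of $\mathcal B$ and the largest $k$ and $d$ that occur.

At this order, $\min_D S_{k,d}[D;\xi]=-J^*(x^0)$ where $J^+(\xi)=J^*(x^0)$, and $\inf_D S_{k,d}[D;\xi]<-J^*(x^0)$ elsewhere in $\mathcal B$. This proves both equalities and the correspondence. The last statement is Theorem~\ref{thm:exact}(iii).
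\end{proof}

\subsection{An example}

Exceptional states and non-optimal extremals do occur in this class. Consider
\[
\dot x_1=-x_2^2,\qquad \dot x_2=x_1x_2+u,\qquad J=\half\int_0^Tu^2\,dt+\half g_0\,x_1(T)^2,\qquad x^0=(1,0).
\]
The nonlinearity conserves energy. The constant process $x=(1,0)$, $u=0$, with $p=(g_0,0)$, is an extremal. If it is taken as the base state, it is therefore recovered from a critical point of the functional of \cite{AG}. Its second variation is
\[
\cQ(v)=\int_0^T\big(\half v^2-g_0z_2^2\big)dt,\qquad \dot z_2=z_2+v,\quad z_2(0)=0,
\]
which takes negative values when $g_0$ is large. The extremal is then not optimal. By the symmetry $(x_2,u)\mapsto(-x_2,-u)$ there are at least two optimal controls, so $x^0$ is not regular. Theorem~\ref{thm:all} recovers all of them. For almost every perturbation of $x^0$, Theorem~\ref{thm:generic} shows that a single minimization of \eqref{eq:dual}, at a sufficiently high order, gives the global optimum.

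\end{document}
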